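# Occupancy-based Gradient Estimation: A Short Proof via Flow Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradients in reinforcement learning (RL) can be estimated from occupancy functions alone. The main theorem of Huang and Jiang (2024) shows that, after smooth clipping, this takes polynomially many offline samples and no assumption on data coverage. Its proof is long because each regression solution is a ratio whose numerator and denominator both depend on earlier estimates. We give a short proof that never forms this ratio. An exact identity expresses the gradient error through flow residuals, and a single least-squares lemma controls every regression in the algorithm. The argument covers the same estimators, online and offline, and slightly improves their sample complexities.

## 1 Introduction

Occupancy functions offer a way to handle offline data of poor coverage: remove the probability mass that the data cannot support, and learn what remains [HCJ23]. Huang and Jiang [HJ24] turned this idea into a policy gradient (PG) method. Their main result, Thm. 4.1 of that paper, states that the gradient of the smooth-clipped return is estimated to accuracy $\varepsilon$ from

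$$
n=\widetilde O\!\left(\frac{\mathsf p\,\mathsf d_{\mathcal G}\,H^6G^2K^2L_\sigma^2\log(|\mathcal W||\mathcal F|/\delta)}{\varepsilon^2}\right),\qquad K=\sum_h C_h^{\mathbf s}C_h^{\mathbf a},\tag{1}
$$

samples per layer (the notation is defined below). The original proof, the only one we know of, passes through twelve auxiliary statements, three of them quoted from earlier papers. At its center is a comparison between the gradient of the log-occupancy and the population solution of a regression with estimated weights. This requires separate perturbation bounds for a numerator, for a denominator, and for the measure in which error is evaluated.

We instead substitute the fitted functions into the differentiated flow equation and bound what is left over. This *residual* is linear in the regression weights, so passing from true weights to estimated ones is a single subtraction. The whole proof uses four lemmas, all proved here. Its only imported tools are Hoeffding's inequality and Haussler's packing bound.

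Earlier work and the origins of our techniques are discussed in App. A. The results come in two parts:

1. **Online estimation** (Sec. 3). We state the residual identity and the least-squares lemma. Together they give the online guarantee [HJ24, Thm. 3.1] in a few lines.

2. **Offline estimation** (Sec. 4). Adding a pointwise bound on the clipping function gives the main theorem. In Eq. (1), the product of $\mathsf d_{\mathcal G}$ and $H^2L_\sigma^2\log(|\mathcal W||\mathcal F|/\delta)$ improves to their sum. We make explicit three conditions that the original proof uses without listing them (Rem. 4.1).

## 2 Preliminaries

**Finite-horizon MDP.** States are partitioned into layers $\mathcal S^0,\dots,\mathcal S^H$. We write $\mathcal A$ for the actions, $P$ for the transitions, $d_0$ for the initial distribution, and $R:\mathcal S\to[0,1]$ for the reward. The occupancy $d_h^\pi$ is the law of $s_h$ under $\pi$, and the return is $J(\pi)=\sum_{h=1}^H\sum_s d_h^\pi(s)R(s)$. We fix one policy $\pi=\pi_\theta$ in a family parameterized by $\theta\in\mathbb R^{\mathsf p}$, and take all gradients in $\theta$.

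**Assumption 2.1.** The policies satisfy $\|\nabla\log\pi_\theta(a|s)\|_\infty\le G$ for all $s,a$.

**Flow operator.** Let $\|\cdot\|$ be the Euclidean norm, and let $\|f\|_1=\sum_s\|f(s)\|$ for scalar or vector-valued $f$. A *sub-policy* is a function $q\ge0$ with $\sum_aq(a|s)\le1$. Its flow operator is

$$
(\mathbf P^qF)(s')=\sum_{s,a}P(s'|s,a)\,q(a|s)\,F(s,a,s').
$$

We allow $F$ to depend on $s'$. In a transition out of layer $h$, functions indexed by $h$ are evaluated at $s$ or $(s,a)$, and those indexed by $h+1$ at $s'$. By the triangle inequality,

$$
\|F(s,a,s')\|\le b(s)\ \text{ for all }s,a,s'\quad\Longrightarrow\quad\|\mathbf P^qF\|_1\le\|b\|_1.\tag{2}
$$

**Function classes.** The gradient class $\mathcal G_h$ consists of functions $\mathcal S^h\to[-hG,hG]^{\mathsf p}$, with $\mathcal G_0=\{0\}$. Each coordinate class $\{g^j:g\in\mathcal G_h\}$ has pseudodimension at most $\mathsf d_{\mathcal G}$, where $\mathsf d_{\mathcal G}\ge1$. We set $M=\sqrt{\mathsf p}\,HG$.

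**Conventions.** We take $0/0=0$. The symbol $\lesssim$ hides absolute constants, and $\widetilde O$ also hides logarithms. The sizes of $\mathcal S$ and $\mathcal A$ play no role. On continuous spaces, sums are integrals, and like [HJ24] we presume measurability and that gradients pass through them.

## 3 Online Gradient Estimation

### 3.1 Flow residuals

We state the identity for flows that may lose mass at each step, so that it also applies offline.

**Lemma 3.1** (Residual identity). *Let $d_0$ be independent of $\theta$, and let $d_{h+1}=\mathbf P^{q_h}m_h$ for sub-policies $q_h$ and functions $m_h:\mathcal S^h\to\mathbb R$. Suppose $\nabla q_h=q_hu_h$ and $\nabla m_h=\kappa_h\nabla d_h$, where $\kappa_h:\mathcal S^h\to[0,1]$. For any $g_h:\mathcal S^h\to\mathbb R^{\mathsf p}$ with $g_0=0$, define*

$$
\Delta_h=d_hg_h-\nabla d_h,\qquad r_{h+1}=\mathbf P^{q_h}\big[m_h(g_{h+1}-u_h)-\kappa_hd_hg_h\big].
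$$

*Then $\Delta_{h+1}=r_{h+1}+\mathbf P^{q_h}[\kappa_h\Delta_h]$, and therefore $\|\Delta_h\|_1\le\sum_{k=1}^h\|r_k\|_1$.*

The next lemma says that least squares makes residuals small. It holds simultaneously for all targets, so the target may depend on the sample.

**Lemma 3.2** (Least-squares residual). *Take $n$ i.i.d. copies of $(s,a,s')$ and a fixed weight $\rho(s,a)\in[0,C]$. Let $\mathcal G$ be a class of functions of $s'$ and $\mathcal Y$ a class of functions of $(s,a)$, all with values in $[-B,B]^{\mathsf p}$. Suppose that:*

1. *(Completeness) Each $y\in\mathcal Y$ has a $g_y\in\mathcal G$ with $\mathbb E[\rho(g_y-y)\mid s']=0$.*
2. *(Covering) On any $n$ points, each coordinate class of $\mathcal G$ and of $\mathcal Y$ is covered by at most $N$ of its members, to mean absolute error $B/n$.*

*Then w.p. $\ge1-\delta$, for every $y\in\mathcal Y$ and every minimizer $\widehat g\in\mathcal G$ of the sample mean of $\rho\|g-y\|^2$,*

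$$
\mathbb E\big\|\mathbb E[\rho(\widehat g-y)\mid s']\big\|\le12\,CB\sqrt{\frac{\mathsf p\log(e\mathsf pN^3/\delta)}{n}}.
$$

For the classes $\mathcal G_h$ one can take $\log N\lesssim\mathsf d_{\mathcal G}\log(2n)$. This fact and the lemma are derived in App. E.

### 3.2 Online estimator and analysis

The estimator in OccuPG [HJ24] uses two independent batches of $n$ trajectories from $\pi$. Put $\widehat g_0=0$. On the first batch, choose $\widehat g_{h+1}\in\mathcal G_{h+1}$ to minimize the sample mean of

$$
\big\|g(s_{h+1})-\nabla\log\pi(a_h|s_h)-\widehat g_h(s_h)\big\|^2.
$$

The output $\widehat\nabla J(\pi)$ is the mean of $\sum_{h=1}^H\widehat g_h(s_h)R(s_h)$ over the second batch.

**Assumption 3.1.** For each $h<H$ and $g\in\mathcal G_h$, the function $\mathbb E_\pi[\nabla\log\pi(a_h|s_h)+g(s_h)\mid s_{h+1}=\cdot\,]$ lies in $\mathcal G_{h+1}$.

**Theorem 3.1.** *Under Asm. 2.1 and Asm. 3.1, w.p. $\ge1-\delta$,*

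$$
\|\widehat\nabla J(\pi)-\nabla J(\pi)\|\lesssim H^3G\sqrt{\frac{\mathsf p\,\big(\mathsf d_{\mathcal G}\log(2n)+\log(2\mathsf pH/\delta)\big)}{n}}.
$$

In particular, $n=\widetilde O(\mathsf p\,\mathsf d_{\mathcal G}H^6G^2\log(1/\delta)/\varepsilon^2)$ suffices for error $\varepsilon$, as in [HJ24]. The proof (App. B) observes that the residual in Lem. 3.1 is exactly the one bounded in Lem. 3.2.

## 4 Offline Gradient Estimation

The offline data at layer $h<H$ are i.i.d. transitions with $s\sim\mu_h$, $a\sim\pi_h^D(\cdot|s)$ and $s'\sim P(\cdot|s,a)$, together with $R(s')$. The behavior policy $\pi_h^D$ is known. We write $\mathbb E_h$ for expectation under this law and $\nu_{h+1}$ for the marginal of $s'$. (In [HJ24], $\mu_h$ and $\nu_{h+1}$ are called $d_h^D$ and $d_h^{D,\dagger}$.)

There are four independent folds, $\mathcal D^{\rm mle},\mathcal D^{\rm FORC},\mathcal D^{\rm reg},\mathcal D^{\rm grad}$, each with $n$ transitions per layer. Within a fold, different layers may be dependent, as they are in trajectory data. No coverage is assumed.

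### 4.1 Smooth clipping

Let $\sigma:[0,\infty)^2\to[0,\infty)$ be a clipping function. For $x,c>0$, it is positive and differentiable in $x$, and its *smoothed indicator* is $\tilde{\mathbf 1}(x,c)=x\,\partial_x\log\sigma(x,c)$. When $xc=0$, we allow $\tilde{\mathbf 1}(x,c)$ to be any value in $[0,1]$.

**Assumption 4.1.**

1. (Clipping) $\sigma(x,c)\le\min\{x,c\}$.
2. (Smooth gradient) For positive arguments, $\tilde{\mathbf 1}\in[0,1]$ and
$$
c\,|\tilde{\mathbf 1}(x,c)-\tilde{\mathbf 1}(x',c)|\le L_\sigma|x-x'|,\qquad x\,|\tilde{\mathbf 1}(x,c)-\tilde{\mathbf 1}(x,c')|\le L_\sigma|c-c'|.
$$
3. (Lipschitz threshold) $|\sigma(x,c)-\sigma(x,c')|\le|c-c'|$.

**Definition 4.1** ([HJ24]). Fix constants $C_h^{\mathbf s},C_h^{\mathbf a}\ge1$, and put $C_h=C_h^{\mathbf s}C_h^{\mathbf a}$ and $K=\sum_{h<H}C_h$. Starting from $\widetilde d_0^\pi=d_0$, the smooth-clipped policy, occupancy and return are

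$$
\widetilde\pi_h=\sigma(\pi,C_h^{\mathbf a}\pi_h^D),\qquad\widetilde d_{h+1}^\pi=\mathbf P^{\widetilde\pi_h}\sigma(\widetilde d_h^\pi,C_h^{\mathbf s}\mu_h),\qquad\widetilde J(\pi)=\sum_{h=1}^H\sum_s\widetilde d_h^\pi(s)R(s).
$$

Since $\widetilde\pi_h\le\pi$, it is a sub-policy. The chain rule gives $\nabla\widetilde\pi_h=\widetilde\pi_hu_h$, where $u_h=\tilde{\mathbf 1}(\pi,C_h^{\mathbf a}\pi_h^D)\nabla\log\pi$ satisfies $\|u_h\|_\infty\le G$.

The effect of plugging estimates into $\sigma$ is controlled pointwise.

**Lemma 4.1.** *Under Asm. 4.1, for all $x,c,x',c'\ge0$ and $t=|x-x'|+|c-c'|$,*

$$
|\sigma(x,c)-\sigma(x',c')|\le t,\qquad\sigma(x,c)\,|\tilde{\mathbf 1}(x,c)-\tilde{\mathbf 1}(x',c')|\le(L_\sigma+1)\,t.
$$

*Moreover, $L_\sigma\ge1/2$.*

### 4.2 Offline estimator and analysis

Given candidates $x$ for the occupancy, $f$ for $\mu_h$, and $g\in\mathcal G_h$, define the weight and the target

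$$
\rho_h[x,f]=\frac{\sigma(x,C_h^{\mathbf s}f)}{f}\cdot\frac{\widetilde\pi_h}{\pi_h^D},\qquad y_h[x,f,g]=u_h+\tilde{\mathbf 1}(x,C_h^{\mathbf s}f)\,g.
$$

Weights lie in $[0,C_h]$, and targets lie in $[-HG,HG]^{\mathsf p}$. The estimator uses density classes $\mathcal F_h$ and weight classes $\mathcal W_h$.

---

**Algorithm 1** Gradient estimator of Off-OccuPG [HJ24]

1. On $\mathcal D^{\rm mle}$, compute maximum likelihood estimates $\widehat\mu_h\in\mathcal F_h$ and $\widehat\nu_{h+1}\in\mathcal F_{h+1}$. Set $\widehat d_0=\widehat\mu_0$ and $\widehat g_0=0$.
2. For $h=0,\dots,H-1$, set $\widehat\rho_h=\rho_h[\widehat d_h,\widehat\mu_h]$ and $\widehat y_h=y_h[\widehat d_h,\widehat\mu_h,\widehat g_h]$, and compute
$$
\widehat w_{h+1}\in\operatorname*{argmin}_{w\in\mathcal W_{h+1}}\sum_{\mathcal D_h^{\rm FORC}}\big(w(s')-\widehat\rho_h(s,a)\big)^2,\qquad\widehat d_{h+1}=\widehat w_{h+1}\widehat\nu_{h+1},
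$$
$$
\widehat g_{h+1}\in\operatorname*{argmin}_{g\in\mathcal G_{h+1}}\sum_{\mathcal D_h^{\rm reg}}\widehat\rho_h(s,a)\,\|g(s')-\widehat y_h(s,a)\|^2.
$$
3. Output $\widehat\nabla\widetilde J(\pi)=\frac1n\sum_{h<H}\sum_{\mathcal D_h^{\rm grad}}\widehat w_{h+1}(s')\,\widehat g_{h+1}(s')\,R(s')$.

---

The possible values of $\widehat d_h$ lie in $\mathcal X_h$, where $\mathcal X_0=\mathcal F_0$ and $\mathcal X_h=\{wf:w\in\mathcal W_h,\ f\in\mathcal F_h\}$ for $h\ge1$.

**Assumption 4.2.** We have $\mu_0=d_0$, and the following hold for all $h<H$ and $(x,f,g)\in\mathcal X_h\times\mathcal F_h\times\mathcal G_h$.

1. (Realizability) The classes $\mathcal F_0,\dots,\mathcal F_H$ are finite sets of distributions, with $\mu_h\in\mathcal F_h$ and $\nu_{h+1}\in\mathcal F_{h+1}$.
2. (Weight completeness) $\mathcal W_{h+1}$ is a finite set of $[0,C_h]$-valued functions that contains $\mathbb E_h[\rho_h[x,f]\mid s'=\cdot\,]$.
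3. (Gradient completeness) Some $g'\in\mathcal G_{h+1}$ satisfies $\mathbb E_h\big[\rho_h[x,f]\,(g'-y_h[x,f,g])\mid s'\big]=0$.

These are Asm. D.1, E.1 and 4.2 of [HJ24], with layer indices aligned to the algorithm and imposed only at the fixed policy. We write $|\mathcal F|$ and $|\mathcal W|$ for the largest class sizes over the layers.

**Theorem 4.1** (Main theorem). *Under Asm. 2.1, Asm. 4.1 and Asm. 4.2, w.p. $\ge1-\delta$,*

$$
\|\widehat\nabla\widetilde J(\pi)-\nabla\widetilde J(\pi)\|\lesssim H^2GK\sqrt{\frac{\mathsf p\,\big(\mathsf d_{\mathcal G}\log(2n)+H^2L_\sigma^2\,\ell\big)}{n}},\qquad\ell=\log\frac{2\mathsf pH|\mathcal W||\mathcal F|}{\delta}.
$$

*Since $\mathsf d_{\mathcal G}\ge1$ and $L_\sigma\ge1/2$, the sample size in Eq. (1) suffices for error $\varepsilon$.*

The proof is in App. C.2. Lem. 3.1 calls for the residual at the true occupancies, while Lem. 3.2 bounds the residual at the estimated ones. By Lem. 4.1, the two differ by a multiple of the occupancy error.

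*Remark 4.1.* Three of our conditions are used in [HJ24] but are absent from its printed assumptions.

- The weight functions take values in $[0,C_h]$. Nonnegativity is needed to evaluate $\sigma$, and the upper bound is used in Eqs. (12) and (18) there.
- The first data layer is drawn from $d_0$. This is presupposed by the initialization of Alg. 5 there. If $d_0$ is known, our proof allows any $\mu_0$ on setting $\widehat d_0=d_0$ and $\mathcal X_0=\{d_0\}$.
- The function $\sigma$ is Lipschitz in its threshold. This is used in Lem. C.5 and Lem. E.1 there, and is checked for the clipping function proposed there. If it is simply omitted, the theorem fails for every estimator (App. C.3).

Conversely, we do not need three of the original hypotheses: smoothness of $\widetilde J$, monotonicity of $\sigma$ in $c$, and the lower bound on $\sigma$ in terms of $\min\{x,c\}$.

## 5 Conclusion

Both estimation theorems for occupancy-based PG follow from one linear error recursion driven by regression residuals. The recursion holds for arbitrary fitted functions, so it also applies to other methods that make these residuals small. We have not revisited the optimization guarantees of [HJ24], and we do not know whether the dependence on $H$ is optimal.

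## Appendix

## A Related work

The closest work is [HJ24], which introduced the estimators, smooth clipping, and both guarantees. It tracks a coordinatewise version of our error $\|\Delta_h\|_1$. Our contribution is to propagate this error by an exact identity and to compare residuals rather than regression solutions. The table shows how the two offline proofs correspond.

| Task | In [HJ24] | Here |
|---|---|---|
| Recursion and magnitude bound for $\nabla\log\widetilde d^\pi$ | Lem. 4.2, C.2 | Lem. 3.1 (no magnitude bound needed) |
| Perturbing the regression solution and changing measure | Lem. C.1, C.3, C.4, C.5 | Eq. (9) and Lem. 4.1 |
| Occupancy estimation | Thm. E.1, Lem. E.1 | Eq. (8) |
| Regression error | Lem. E.2, F.1, F.2 | Lem. 3.2 |
| Maximum likelihood | Lem. D.1 | Lem. D.1 |

Recursively clipped occupancies are due to [HCJ23], and Eq. (8) is that paper's error propagation argument with $\sigma$ in place of the minimum. More recently, [LK26] removed completeness assumptions from occupancy-ratio estimation by using a different estimator, for the purpose of policy evaluation.

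Estimating log-occupancy gradients through a backward recursion goes back to [MUYPD10], and [KU20] gives related off-policy recursions. An unclipped flow residual serves as an optimization objective in [KJDC24]. Telescoping an error into Bellman residuals is a standard device for value functions (see, e.g., [XJ20]), and Lem. 3.1 applies it to the differentiated clipped flow.

The statistical techniques are also known. Lem. 3.2 is proved by the offset symmetrization of [LRS15], carried out on the moment generating function as in [KRV22]. Lem. D.1 is the classical Hellinger affinity argument.

## B Proofs for Sec. 3

**Proof of Lem. 3.1.** Because $g_{h+1}$ depends only on $s'$, it can be moved inside the flow operator. This and the product rule give

$$
d_{h+1}g_{h+1}=\mathbf P^{q_h}[m_hg_{h+1}],\qquad\nabla d_{h+1}=\mathbf P^{q_h}[m_hu_h+\kappa_h\nabla d_h].
$$

Subtracting and substituting $\nabla d_h=d_hg_h-\Delta_h$ yields the identity. By Eq. (2), $\|\Delta_{h+1}\|_1\le\|r_{h+1}\|_1+\|\Delta_h\|_1$. Finally, $\Delta_0=0$. $\square$

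**Proof of Thm. 3.1.** Use Lem. 3.1 with $q_h=\pi$, $m_h=d_h=d_h^\pi$, $\kappa_h=1$ and $g_h=\widehat g_h$. Then

$$
\|r_{h+1}\|_1=\mathbb E_\pi\big\|\mathbb E_\pi[\widehat g_{h+1}-\nabla\log\pi-\widehat g_h\mid s_{h+1}]\big\|.
$$

Let $\tau=\sqrt{(\mathsf d_{\mathcal G}\log(2n)+\log(2\mathsf pH/\delta))/n}$. Apply Lem. 3.2 at each layer with $\rho=1$, $B=HG$ and $\mathcal Y=\nabla\log\pi+\mathcal G_h$. With probability $\ge1-\delta/2$, every residual satisfies $\|r_h\|_1\lesssim M\tau$, so $\|\Delta_h\|_1\lesssim HM\tau$.

Given the first batch, the bias of $\widehat\nabla J(\pi)$ is $\sum_{h,s}\Delta_h(s)R(s)$, which has norm $\lesssim H^2M\tau$. Hoeffding's inequality in each coordinate bounds the deviation from the conditional mean by $O(HM\tau)$ w.p. $\ge1-\delta/2$. $\square$

## C Additional results and proofs for Sec. 4

### C.1 Proofs for Sec. 4.1

**Proof of Lem. 4.1.** We have $\partial_x\sigma=\tilde{\mathbf 1}\,\sigma/x\in[0,1]$, and $\sigma(x,c)\to0=\sigma(0,c)$ as $x\to0$. So $\sigma$ is 1-Lipschitz in $x$, and Part 3 of Asm. 4.1 gives the first inequality.

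For the second, if any of the four arguments is zero, the left side is at most $\min\{x,c\}\le t$. Otherwise, pass through the point $(x,c')$, using $\sigma(x,c)\le x$ on the first step and $\sigma(x,c)\le c'+|c-c'|$ on the second. The left side is at most

$$
x\,|\tilde{\mathbf 1}(x,c)-\tilde{\mathbf 1}(x,c')|+c'\,|\tilde{\mathbf 1}(x,c')-\tilde{\mathbf 1}(x',c')|+|c-c'|\le(L_\sigma+1)\,t.
$$

The last claim serves only to absorb constants into $L_\sigma$. For each $c>0$ we have $\sup_{0<x\le c}\tilde{\mathbf 1}(x,c)=1$. Indeed, an upper bound $\gamma<1$ would give $\sigma(x,c)\ge\sigma(c,c)(x/c)^\gamma>x$ for small $x$. Part 2 then gives $\tilde{\mathbf 1}(c,c)\ge1-L_\sigma$ for all $c>0$, and hence $\tilde{\mathbf 1}(x,1)\ge1-2L_\sigma$ for $x\ge1$. Thus $1\ge\sigma(x,1)\ge\sigma(1,1)\,x^{1-2L_\sigma}$ for all $x\ge1$, which forces $L_\sigma\ge1/2$. $\square$

### C.2 Proofs for Sec. 4.2

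**Proof of Thm. 4.1.** Abbreviate $d_h=\widetilde d_h^\pi$, $\mathbf P_h=\mathbf P^{\widetilde\pi_h}$, $c_h=C_h^{\mathbf s}\mu_h$ and $\widehat c_h=C_h^{\mathbf s}\widehat\mu_h$. Define

$$
m_h=\sigma(d_h,c_h),\qquad\widehat m_h=\frac{\sigma(\widehat d_h,\widehat c_h)}{\widehat\mu_h}\,\mu_h,\qquad\alpha_h=\tilde{\mathbf 1}(d_h,c_h),\qquad\widehat\alpha_h=\tilde{\mathbf 1}(\widehat d_h,\widehat c_h).
$$

Then $d_{h+1}=\mathbf P_hm_h$ and $\widehat y_h=u_h+\widehat\alpha_h\widehat g_h$. By the definition of $\widehat\rho_h$, every $F(s,a,s')$ satisfies

$$
\nu_{h+1}(s')\,\mathbb E_h[\widehat\rho_hF\mid s']=\mathbf P_h[\widehat m_hF](s').\tag{3}
$$

**Concentration.** Let $\eta=c_*\sqrt{\ell/n}$ and $\zeta=c_*\sqrt{(\ell+\mathsf d_{\mathcal G}\log(2n))/n}$, for a large absolute constant $c_*$. Let $\widehat r_{h+1}=\mathbf P_h[\widehat m_h(\widehat g_{h+1}-\widehat y_h)]$. With probability $\ge1-\delta$, for all $h<H$,

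$$
\|\widehat\mu_h-\mu_h\|_1\le\eta,\qquad\|\widehat\nu_{h+1}-\nu_{h+1}\|_1\le\eta,\tag{4}
$$
$$
\|\widehat w_{h+1}\nu_{h+1}-\mathbf P_h\widehat m_h\|_1\le C_h\eta,\tag{5}
$$
$$
\|\widehat r_{h+1}\|_1\le C_hM\zeta,\tag{6}
$$
$$
\Big\|\widehat\nabla\widetilde J(\pi)-\sum_{k=1}^H\sum_s(\nu_k\widehat w_k\widehat g_kR)(s)\Big\|\le KM\eta.\tag{7}
$$

To see this, take a union bound over the layers and the following four facts.

- Eq. (4) is Lem. D.1.
- Eq. (5) is Lem. 3.2, rewritten by Eq. (3). Use weight $1$, dimension $1$, $B=C_h$, the class $\mathcal W_{h+1}$, and the at most $|\mathcal W||\mathcal F|^2$ targets $\rho_h[x,f]$.
- Eq. (6) is also Lem. 3.2, rewritten by Eq. (3), with a further union bound over $(x,f)$. Use weight $\rho_h[x,f]$, $B=HG$, the class $\mathcal G_{h+1}$, and the targets $\{y_h[x,f,g]:g\in\mathcal G_h\}$. A cover of $\mathcal G_h$ induces a cover of these targets because $\tilde{\mathbf 1}\in[0,1]$.
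- Eq. (7) is Hoeffding's inequality for each layer and coordinate, conditional on the other three folds.

The rest of the proof is deterministic.

**Occupancy error.** Let $e_h=\|\widehat d_h-d_h\|_1$, so that $e_0\le\eta$. Pointwise, $|\widehat m_h-\sigma(\widehat d_h,\widehat c_h)|\le C_h^{\mathbf s}|\mu_h-\widehat\mu_h|$. We obtain in turn

$$
\begin{aligned}
\|\widehat m_h-m_h\|_1&\le e_h+2C_h\eta&&\text{by Lem. 4.1 and Eq. (4)},\\
\|\widehat w_{h+1}\nu_{h+1}-d_{h+1}\|_1&\le e_h+3C_h\eta&&\text{by Eqs. (2) and (5)},\\
e_{h+1}&\le e_h+4C_h\eta&&\text{by Eq. (4) and }0\le\widehat w_{h+1}\le C_h.
\end{aligned}\tag{8}
$$

Summing the last line shows that all three right-hand sides are at most $E:=5K\eta$. The same bound holds for $e_h+\|\widehat c_h-c_h\|_1$.

**Gradient error.** Apply Lem. 3.1 with $q_h=\widetilde\pi_h$, $g_h=\widehat g_h$ and $\kappa_h=m_h\alpha_h/d_h\in[0,1]$. Where $d_hc_h>0$, the condition $\nabla m_h=\kappa_h\nabla d_h$ is the chain rule. Elsewhere both sides vanish, since the support of $\pi_\theta$, and hence of $d_h$, does not vary with $\theta$.

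The residual is $r_{h+1}=\mathbf P_h[m_h(\widehat g_{h+1}-u_h-\alpha_h\widehat g_h)]$, so

$$
r_{h+1}-\widehat r_{h+1}=\mathbf P_h\big[(m_h-\widehat m_h)(\widehat g_{h+1}-\widehat y_h)+m_h(\widehat\alpha_h-\alpha_h)\,\widehat g_h\big].\tag{9}
$$

The vectors $\widehat g_h$, $\widehat g_{h+1}$ and $\widehat y_h$ have norm at most $M$. By Eq. (2), Eq. (8) and Lem. 4.1, the right side of Eq. (9) has $\|\cdot\|_1$-norm at most $2ME+(L_\sigma+1)ME$. Lem. 3.1 and Eq. (6) now give

$$
\|\Delta_h\|_1\le KM\zeta+H(L_\sigma+3)ME.
$$

Finally, $\nu_h\widehat w_h\widehat g_h-\nabla d_h=(\nu_h\widehat w_h-d_h)\,\widehat g_h+\Delta_h$. Multiply by $R\in[0,1]$, sum over states and layers, and use Eqs. (7) and (8):

$$
\begin{aligned}
\|\widehat\nabla\widetilde J(\pi)-\nabla\widetilde J(\pi)\|&\le KM\eta+HME+HKM\zeta+H^2(L_\sigma+3)ME\\
&\le HKM\big(\zeta+5H(L_\sigma+5)\,\eta\big).
\end{aligned}
$$

Substituting $M$, $\zeta$ and $\eta$, and using $L_\sigma\ge1/2$, proves the theorem. $\square$

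### C.3 The Lipschitz threshold condition

This subsection supports Rem. 4.1 and is not needed for the proof. The printed Asm. 4.1 of [HJ24] consists of our Parts 1 and 2, monotonicity, and $\sigma(x,c)\ge(1-D_\sigma)\min\{x,c\}$. These conditions allow $\sigma$ to jump as a function of $c$.

**Proposition C.1.** *There is a $\sigma$ satisfying the printed conditions with the following property. For every $n$, there are two instances that satisfy Asm. 2.1 and Asm. 4.2 with the same function classes, and with all problem parameters in Eq. (1) bounded by absolute constants, such that no estimator of $\nabla\widetilde J(\pi)$ has error below $1/36$ w.p. $\ge2/3$ on both.*

*Proof.* Let $\sigma(x,c)=k(c)\,xc/(x+c)$, where $k(c)=1/2$ for $c\le1/2$ and $k(c)=1$ otherwise. This function is monotone and has $\tilde{\mathbf 1}(x,c)=c/(x+c)$. The printed conditions hold with $L_\sigma=1$ and $D_\sigma=3/4$.

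Take $H=1$ and two initial states. From either state, action $a\in\{0,1\}$ leads to a terminal state with reward $a$. Let $\pi^D$ be uniform, $C_0^{\mathbf s}=1$ and $C_0^{\mathbf a}=2$. Let $\pi_\theta(1|s)=\theta$, and evaluate the gradient at $\theta=1/2$. (In the notation of [HJ24], take $\Theta=\{1/2\}$.) The two instances have

$$
d_0=\mu_0=(\tfrac12,\tfrac12)\qquad\text{and}\qquad d_0=\mu_0=(\tfrac12+\gamma,\tfrac12-\gamma),\qquad\gamma=\tfrac1{16n}.
$$

Let $\mathcal F_0$ consist of these two distributions and $\mathcal F_1$ of the uniform distribution. Let $\mathcal W_1$ and $\mathcal G_1$ consist of the at most eight functions each that completeness requires across the two instances.

We have $\widetilde J(\pi_\theta)=\frac{\theta}{1+\theta}\sum_sk(\mu_0(s))\,\mu_0(s)/2$. Its derivative at $1/2$ is $1/9$ in the first instance and exceeds $1/6$ in the second. The two success events are therefore disjoint, so succeeding on both would require the data laws to have total variation distance at least $1/3$. That distance is at most $4n\gamma=1/4$. $\square$

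Under the printed conditions alone, our proof still gives a bound with a bias term. They imply $|\sigma(x,c)-\sigma(x,c')|\le|c-c'|+D_\sigma x$. Using this at $x=d_h$, where $\|d_h\|_1\le1$, adds $D_\sigma$ to each line of Eq. (8). Then $E$ becomes $5K\eta+HD_\sigma$, and the bound in Thm. 4.1 gains the term $O(\sqrt{\mathsf p}\,H^4GL_\sigma D_\sigma)$.

## D Maximum Likelihood Estimation

**Lemma D.1.** *Let $\mathcal F$ be a finite set of distributions, and let $\widehat\mu\in\mathcal F$ maximize the likelihood of $n$ i.i.d. draws from $\mu\in\mathcal F$. Then $\Pr(\|\widehat\mu-\mu\|_1>t)\le|\mathcal F|\,e^{-nt^2/8}$ for all $t>0$.*

*Proof.* Fix $f\in\mathcal F$ with $\|f-\mu\|_1>t$, and put $\beta=\sum_s\sqrt{f(s)\mu(s)}$. Cauchy–Schwarz applied to $f-\mu=(\sqrt f-\sqrt\mu)(\sqrt f+\sqrt\mu)$ gives $t^2\le4(1-\beta^2)$. If $\widehat\mu=f$, then $\prod_i\sqrt{f(s_i)/\mu(s_i)}\ge1$. By Markov's inequality, this has probability at most $\beta^n\le e^{-nt^2/8}$. Sum over $f$. $\square$

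## E Probabilistic Tools

We import two classical results.

- **Hoeffding's inequality.** The mean of $n$ i.i.d. variables in $[-b,b]$ is within $b\sqrt{2\log(2/\delta)/n}$ of its expectation w.p. $\ge1-\delta$.
- **Haussler's bound** [Hau95]. Consider a class of $[0,1]$-valued functions of pseudodimension at most $\mathsf d$, a probability measure $Q$, and $0<t\le1$. Every $t$-separated subset of the class in $L_1(Q)$ has at most $e(\mathsf d+1)(2e/t)^{\mathsf d}$ elements.

A maximal separated subset is a cover. Rescaling $[-B,B]$ to $[0,1]$ and taking $t=1/(2n)$ shows that $\mathcal G_h$ meets the covering condition of Lem. 3.2 with $N=e(\mathsf d_{\mathcal G}+1)(4en)^{\mathsf d_{\mathcal G}}$.

**Proof of Lem. 3.2.** Fix a coordinate $j$. For $(g,y)\in\mathcal G\times\mathcal Y$, define the $[-1,1]$-valued functions

$$
\phi=\frac{\sqrt\rho\,(g-y)^j}{2B\sqrt C},\qquad\psi=\frac{\sqrt\rho\,(g_y-y)^j}{2B\sqrt C},
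$$

and set

$$
Z=\phi^2-\psi^2,\qquad A=(\phi-\psi)^2,\qquad Y=Z-\tfrac14A=\tfrac14(\phi-\psi)(3\phi+5\psi).
$$

Then $Y^2\le4A$. Since $g-g_y$ depends only on $s'$, completeness gives $\mathbb E[Z-A]=2\,\mathbb E[\psi(\phi-\psi)]=0$.

Let the subscript $i$ denote evaluation at sample $i$, and let primes denote an independent copy of the sample. Then

$$
S:=\sup_{g,y}\sum_i\big(\tfrac12\mathbb EA-Z_i\big)=\sup_{g,y}\ \mathbb E'\sum_i\big(Y_i'-Y_i-\tfrac14(A_i'+A_i)\big).
$$

Swapping sample $i$ with its copy changes the sign of $Y_i'-Y_i$ and leaves $A_i'+A_i$ unchanged. So, for independent uniform signs $\xi_i$, Jensen's inequality and then Cauchy–Schwarz give

$$
\mathbb Ee^{S/16}\le\mathbb E\exp\Big(\tfrac1{16}\sup_{g,y}\sum_i\big(\xi_i(Y_i'-Y_i)-\tfrac14(A_i'+A_i)\big)\Big)\le\mathbb E\sup_{g,y}\exp\Big(\tfrac18\sum_i\big(\xi_iY_i-\tfrac14A_i\big)\Big).
$$

Condition on the sample, and replace $g^j$, $g_y^j$ and $y^j$ by their nearest cover elements. This leaves at most $N^3$ triples, and moves each of the vectors $(\phi_i)_i$ and $(\psi_i)_i$ by at most $1$ in $\ell_1$. The summand $\xi Y-A/4$ equals either $\psi^2-\phi^2$ or $\frac12\phi^2+\phi\psi-\frac32\psi^2$. Its partial derivatives on $[-1,1]^2$ are at most $4$ in absolute value, so the sum changes by at most $8$.

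The inequality $Y^2\le4A$ still holds for each triple of cover elements, and so

$$
\mathbb E_\xi\exp\Big(\tfrac18\sum_i\big(\xi_iY_i-\tfrac14A_i\big)\Big)\le\exp\Big(\sum_i\Big(\frac{Y_i^2}{128}-\frac{A_i}{32}\Big)\Big)\le1.
$$

Hence $\mathbb Ee^{S/16}\le eN^3$. By Markov's inequality and a union bound, w.p. $\ge1-\delta$ we have $S\le16\Lambda$ for every coordinate, where $\Lambda=\log(e\mathsf pN^3/\delta)$.

On this event, fix any $y$, take $g=\widehat g$, and sum over the coordinates. The total of the $Z_i$ over samples and coordinates is nonpositive, because $\widehat g$ has empirical loss no larger than $g_y$. Therefore $\mathbb E[\rho\|\widehat g-g_y\|^2]\le128\,CB^2\mathsf p\Lambda/n$. By completeness and Cauchy–Schwarz,

$$
\mathbb E\big\|\mathbb E[\rho(\widehat g-y)\mid s']\big\|=\mathbb E\big[\rho\|\widehat g-g_y\|\big]\le\sqrt{C\,\mathbb E\big[\rho\|\widehat g-g_y\|^2\big]}\le12\,CB\sqrt{\mathsf p\Lambda/n}.\qquad\square
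$$
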